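# Robust Intervention in Large Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker (DM) intervenes in a network game knowing only the marginal distributions of the links, and an adversarial Nature chooses their dependence. We solve this problem at full equilibrium in the large-population limit, under two assumptions. The network's eigenvalues lie in a known band that makes the possibly nonlinear best replies a contraction. Link weights may take either sign, and their noise is large relative to their means but would average out under independence. Three convex inequalities then describe exactly the outcome distributions that Nature can induce in an undirected network. Two hidden factors generate all of them, and the set is the same whether the DM knows the link means, the means and variances, or the full marginals. For the Leontief inverse with quadratic loss, the robust intervention is explicit up to one scalar, and the worst case is a single hidden binary trait. In that game, the principal components of the mean network are the only interventions whose welfare effect Nature cannot reduce.

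**Keywords:** robust intervention; network games; unknown dependence; graphons; robust predictions

## 1 Introduction

A planner who subsidizes firms or promotes a technology usually knows how strongly different kinds of agents interact on average. She seldom knows how the links move together. If they are independent, the noise averages out in a large population and she can plan against the mean network (Parise and Ozdaglar, 2023). But any unobserved trait that affects who interacts with whom destroys independence, and equilibrium feedback amplifies the resulting error.

Jeong, Lim, and Shin (2026) pose this difficulty as a game between a DM, who knows the mean and variance of every link, and Nature, who chooses their dependence. They solve it when the outcome is the one-step response $Gx$. For the equilibrium response $(I-G)^{-1}x$, they treat a second-order approximation with independent rows, and they leave higher orders and the graphon limit open. The obstacle is that equilibrium depends on joint moments of every order, so Nature's choice no longer reduces to a covariance matrix.

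This paper solves the equilibrium problem for large networks, with no truncation, no independence assumption, and nonlinear best replies. We assume that realized networks satisfy a spectral stability bound, and that links are signed and noisy in the sense of Property B below.

Our main result identifies every limiting distribution of outcomes that some dependence structure can produce (Theorem 1). A distribution is attainable if and only if agents play best replies and three convex inequalities hold. Nature attains it by giving each agent a hidden trait and adding two factors to the mean network. She can do so while matching the entire marginal law of every link. Since the result describes outcomes, it determines the robust intervention for a general class of losses.

We give four applications. For the Leontief inverse with quadratic loss, the robust intervention reweights the principal components of the mean network by an explicit formula (Theorem 2). In the same game we obtain sharp bounds on Katz–Bonacich aggregates and a robustness foundation for targeting principal components (Proposition 1). Two inequalities suffice for directed networks (Proposition 2). Architectures of finitely many groups with known absent links lead to an exact semidefinite description (Proposition 3).

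Finally, we compare robust and naive policy in the linear game. With a zero reference allocation, the robust DM scales down the components above an eigenvalue cutoff and scales up those below it (Proposition 4).

### 1.1 Related Literature

The paper draws on three literatures.

**Intervention in networks.** Ballester et al. (2006), Bramoullé et al. (2014), and Galeotti et al. (2020) relate equilibrium and targeting to the spectrum of a known network. Parise and Ozdaglar (2023) and Galeotti et al. (2024) allow noise that is small in operator norm relative to the relevant signal. Here dependence makes the two comparable. The question and the moment-based uncertainty set come from Jeong, Lim, and Shin (2026). Cianfanelli et al. (2026) let an adversary correlate shocks on a given network, and Papamichalis et al. (2026) study local misspecification of network models.

**Robust prediction and design.** Bergemann and Morris (2013) characterize equilibrium outcomes across all information structures. We do so across all dependence structures of the network. Known marginals with unknown correlation appear in Carroll (2017) and He and Li (2022), and for influence maximization in Chen et al. (2020).

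**Operator extension.** Lemma A1 uses Naimark's dilation idea and is related to the extension theorem of Davis et al. (1982). Inequality (5) below is the interpolation condition of Bousselmi et al. (2023, Theorem 3.3), which Colla and Hendrickx (2024) use to analyze distributed algorithms. The other two inequalities encode the known mean. Our contribution is to show that unknown dependence in a large network is exactly such an extension problem, and to solve the resulting policy problems.

## 2 Model

### 2.1 Environment and Robust Objective

**Notation.** Inner products and norms of functions are those of $L^2$ of a probability space. On $\mathbb R^n$ we use the uniform measure, so $\|y\|^2=\frac1n\sum_i y_i^2$. Operators carry the operator norm. A scalar added to an operator is a multiple of the identity.

**Network and intervention.** Agent $i\in N=\{1,\dots,n\}$ has an observed type $\theta_i$ in a compact metric space $\Theta$. The empirical distribution of types converges weakly to $\mu$. The network $G$ is a random symmetric matrix with zero diagonal, whose entries may have either sign. For $i\ne j$, the link $G_{ij}$ has law $F_{ij}$, variance $v_{ij}^2$, and mean $m_{ij}=W(\theta_i,\theta_j)/n$. The function $W$ is continuous and symmetric, and we also write $W$ for its integral operator.

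The DM gives agent $i$ an allocation $x_i$ in a compact set $X\subset\mathbb R$. We call $o_i=(\theta_i,x_i)\in O=\Theta\times X$ the agent's *observables*. Actions $y_i$ and *exposures* $e_i$ satisfy

$$y_i=\phi(o_i,e_i),\qquad e=Gy, \tag{1}$$

where $|\phi(o,e)-\phi(o',e')|\le |e-e'|+C\,d(o,o')$.

**Robust objective.** The DM chooses $x$. Nature then chooses the law $\pi$ of $G$ from a set $\Pi_n$, and agents play the equilibrium of the realized network. The DM solves

$$\inf_{x\in X^n}\ \sup_{\pi\in\Pi_n}\ \mathrm E_\pi\Big[\frac1n\sum_{i}\ell(o_i,y_i,e_i)\Big]. \tag{2}$$

For $w=(o,y,e)$, we assume $|\ell(w)-\ell(w')|\le C(1+|y|+|e|+|y'|+|e'|)\,d(w,w')$, which allows quadratic losses.

### 2.2 Uncertainty Sets and Standing Properties

We maintain two properties.

**(A) Property A (stability).** There are constants $-1<\alpha<0<\beta<1$ such that Nature must choose $\alpha\preceq G\preceq\beta$ almost surely. The spectrum of $W$ on $L^2(\mu)$ lies in $(\alpha,\beta)$.

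**(B) Property B (noisy links).** Under $F_{ij}$, the deviations $U_{ij}=G_{ij}-m_{ij}$ satisfy $|U_{ij}|\le q_n$, and

$$n\min_{i\ne j}\mathrm E|U_{ij}|\to\infty,\qquad \Big(q_n+\max_i\sum_j v_{ij}^2\Big)\log n\to0 .$$

Property A is the usual contraction condition, so (1) has a unique solution. Some such restriction is needed. If only means and positive variances were imposed, Nature could put a small fixed probability on a network with one link of weight arbitrarily close to $\pm1$, and match the moments on the remaining event. The worst-case quadratic loss from $(I-G)^{-1}x$ would be infinite for every $x\neq0$.

The first half of Property B says that the noise in a link exceeds its mean. The second half says that this noise would vanish in the aggregate if links were independent. Every effect below is therefore due to dependence.

**Three levels of information.** Among the laws allowed by Property A, let

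$$\Pi_n^{\rm law}\subset\Pi_n^{\rm var}\subset\Pi_n^{\rm mean}$$

be those that match, respectively, all marginals $F_{ij}$, all means and variances, and all means. The middle set is that of Jeong, Lim, and Shin (2026), restricted to stable undirected networks.

For $\Pi_n^{\rm var}$ we may take $F_{ij}$ uniform on $m_{ij}\pm v_{ij}$. Our results for that set therefore need only $n\min v_{ij}\to\infty$ and $n\log n\,\max v_{ij}^2\to0$. The moments of a sparse random graph qualify: take $W>0$, link probability $\rho_nW$, and link weight $1/(n\rho_n)$, with $\log n/n\ll\rho_n\ll1$.

## 3 Analysis

Subsection 3.1 characterizes Nature's possibilities in a general game. Subsection 3.2 solves the applications.

### 3.1 Main Theorem: Robust Prediction and Intervention

Let $\nu_n^\pi$ be the law of $(o_i,y_i,e_i)$ when $i$ is uniform on $N$ and $G\sim\pi$. The objective in (2) is $\int\ell\,d\nu_n^\pi$. We compare such laws in the 2-Wasserstein distance $d_2$.

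Fix a distribution $\lambda$ on $O$ with type marginal $\mu$, and let $W$ act on $H=L^2(\lambda)$. Write $\bar y=\mathrm E[y\mid o]$ and $\bar e=\mathrm E[e\mid o]$. Let $\mathcal R(\lambda)$ be the set of laws of $(o,y,e)$ with finite second moments such that $o\sim\lambda$, $y=\phi(o,e)$, and

$$\mathrm E[y(\beta y-e)]\ \ge\ \langle \beta\bar y-\bar e,\ (\beta-W)^{-1}(\beta\bar y-\bar e)\rangle, \tag{3}$$

$$\mathrm E[y(e-\alpha y)]\ \ge\ \langle \bar e-\alpha\bar y,\ (W-\alpha)^{-1}(\bar e-\alpha\bar y)\rangle, \tag{4}$$

$$\mathrm E[(\beta y-e)(e-\alpha y)]\ \ge\ 0. \tag{5}$$

**Theorem 1** *Assume Properties A and B, and let $\Pi_n$ be any of the three uncertainty sets. Consider interventions $x^n\in X^n$ whose empirical distributions of observables converge weakly to $\lambda$.*

*(a) (Robust prediction.) We have $\sup_{\pi\in\Pi_n}d_2(\nu_n^\pi,\mathcal R(\lambda))\to0$. Conversely, every $\nu\in\mathcal R(\lambda)$ is the $d_2$-limit of $\nu_n^{\pi_n}$ for some $\pi_n\in\Pi_n$.*

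*(b) (Two-factor structure.) Give each agent a hidden trait $\sigma$, uniform on $[0,1]$ and independent of $o$, and write $\omega=(o,\sigma)$. Every $\nu\in\mathcal R(\lambda)$ is the law of the equilibrium $y=\phi(o,e)$, $e=Ky$ of a symmetric kernel with spectrum in $[\alpha,\beta]$ and of the form*

$$K(\omega,\omega')=W(\theta,\theta')+\sum_{p=1}^2\big[\psi_p(o)f_p(\omega')+f_p(\omega)\psi_p(o')\big]+\sum_{p,q=1}^2\delta_{pq}f_p(\omega)f_q(\omega'), \tag{6}$$

*where $\psi_p,f_p$ are square integrable and $\mathrm E[f_p\mid o]=0$.*

*(c) (Robust intervention.) The value of (2) converges to*

$$\min_{\lambda'}\ \sup_{\nu\in\mathcal R(\lambda')}\int\ell\,d\nu, \tag{7}$$

*where $\lambda'$ ranges over distributions on $O$ with type marginal $\mu$. The minimum is attained. The sequence $x^n$ is asymptotically optimal if and only if $\lambda$ attains it.*

**Interpretation.** Define

$$r=\bar e-W\bar y,\qquad V=\mathrm E(y-\bar y)^2,\qquad A=\mathrm E[(y-\bar y)(e-\bar e)]-\langle\bar y,r\rangle .$$

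Here $r$ is the error in the exposure predicted by the mean network, and $V$ is the dispersion of actions among agents who look alike. Under (6), $A=\langle y-\bar y,K(y-\bar y)\rangle$, so $A$ measures hidden homophily. Substituting $\bar e=W\bar y+r$ shows that (3) and (4) are equivalent to

$$\alpha V+\langle r,(W-\alpha)^{-1}r\rangle\ \le\ A\ \le\ \beta V-\langle r,(\beta-W)^{-1}r\rangle. \tag{8}$$

Nature can therefore bias exposures only by dispersing actions, and (8) gives the rate of exchange. Independent links correspond to $r=0$ and $V=A=0$.

**Computation via moments.** The left sides of (3)–(5) are linear in $\nu$ and the right sides are convex, so Nature's limit problem is a convex program. With $k$ values of the observables, these constraints involve only $2k+3$ moments.

**Proof sketch of Theorem 1.** A random network is an operator on random action profiles. Its mean fixes how that operator pairs functions of observables with one another. Inequalities (3)–(5) say exactly when a stable operator with this restriction can map $y$ to $e$ (Appendix A). Such an operator needs only two further dimensions, which hidden traits supply. Because links are noisy, Nature can correlate them with these traits without changing any marginal (Appendix B).

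### 3.2 Applications

Table 1 lists some games covered by the model. Properties A and B are maintained, with the modifications stated.

| Context | Best reply $\phi(o,e)$ |
|---|---|
| Peer effects, input–output linkages | $x+e$ |
| Local public goods | $\max\{0,x+e\}$ |
| Adoption with logit choice | $1/(1+\exp(-x-e))$ |
| Payments with limited liability | $\min\{1,\max\{0,x+e\}\}$ |

Table 1: Examples of Best Replies

#### 3.2.1 The Leontief Inverse: Meeting a Target

Let $\phi=x+e$, so that $y=(I-G)^{-1}x$. Let $\ell=(y-z(\theta))^2+c(x-x^0(\theta))^2$, where $c\ge0$ and the target $z$ and reference allocation $x^0$ are Lipschitz. We regard $x$ as an element of $H$.

Put $a=1-\alpha$, $b=1-\beta$, and $L=(I-W)^{-1}$. For $\eta\ge0$ or $\eta\le-1$, define

$$k_\eta=\frac{1+\eta}{2b}-\frac{\eta}{2a},\qquad R_\eta=\big[(1+\eta)\,b\,(\beta-W)^{-1}+\eta\, a\,(W-\alpha)^{-1}\big]^{-1},$$

$$\mathcal L_\eta(x)=\|Lx-z\|^2+\big\langle (L+k_\eta)x-z,\ R_\eta\big((L+k_\eta)x-z\big)\big\rangle. \tag{9}$$

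The operator $R_\eta$ is positive definite for $\eta\ge0$ and negative definite for $\eta\le-1$. For $\eta\ge0$, the strictly convex quadratic $J_\eta(x)=\mathcal L_\eta(x)+c\|x-x^0\|^2$ is minimized by

$$x_\eta=\big[L^2+R_\eta(L+k_\eta)^2+c\big]^{-1}\Big[\big(L+R_\eta(L+k_\eta)\big)z+cx^0\Big]. \tag{10}$$

**Theorem 2** *Assume Properties A and B, and consider the linear game.*

*(a) (Exact loss.) If $x\ne0$, then*

$$\max_{\nu\in\mathcal R(\lambda)}\mathrm E(y-z)^2=\min_{\eta\ge0}\mathcal L_\eta(x),\qquad \min_{\nu\in\mathcal R(\lambda)}\mathrm E(y-z)^2=\max_{\eta\le-1}\mathcal L_\eta(x).$$

*(b) (One binary trait.) Each extreme is attained by a kernel (6) with a single factor $f$, equal to $\pm1$ with equal probability and independent of $o$.*

*(c) (Robust intervention and saddle point.) Suppose $z\neq0$ and $\langle x^0,z\rangle\ge0$. Then $J_\eta(x_\eta)$ has a minimizer $\eta^*\ge0$, and $x^*=x_{\eta^*}$ is a continuous function of type. If $X$ contains its range, the assignment $x=x^*(\theta)$ is the unique solution of (7). It is also a best response to its worst-case kernel.*

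The first term in (9) is the loss on the mean network. The second, at the minimizing $\eta$, is the entire cost of dependence at all orders of interaction. All operators in (10) are functions of $W$, so the DM needs only its principal components and a one-dimensional search.

#### 3.2.2 The Linear-Quadratic Game: Centrality and Welfare

With payoffs $y_i(x_i+e_i)-y_i^2/2$, best replies are again $x+e$. Actions are weighted Katz–Bonacich centralities, and average welfare is $\frac12\mathrm E y^2$. Let

$$S=\frac{1}{ab}(\beta-W)(W-\alpha)L .$$

**Proposition 1** *In the linear game, let $x\ne0$.*

*(i) For $w\in H$, the values of $\mathrm E[wy]$ over $\mathcal R(\lambda)$ fill exactly the closed interval with endpoints*

$$\langle w,Lx\rangle+\tfrac12\langle w,Sx\rangle\pm\tfrac12\sqrt{\langle w,Sw\rangle\langle x,Sx\rangle}.$$

*(ii) We have $\min_{\mathcal R(\lambda)}\mathrm Ey^2\le\|Lx\|^2$, with equality if and only if $x$ is an eigenfunction of $W$.*

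For $w=x$, part (i) gives the classical operator Jensen and chord bounds. Part (ii) supplies a new reason for the spectral policies of Galeotti et al. (2020). A principal component guarantees the welfare that the mean network promises, and every other intervention can be made to fall strictly short. In particular, if $W$ has a positive eigenvalue, its top component maximizes guaranteed welfare under a budget on $\|x\|$, and robustness costs nothing.

#### 3.2.3 The Directed Network: Supply Chains

Now drop the symmetry of $G$ and $W$. In Property A, require $\|G\|\le\beta$ and $\|W\|<\beta<1$. In Property B, bound the column sums of the variances as well as the row sums.

**Proposition 2** *For directed networks, Theorem 1-(a) and (c) hold with (3)–(5) replaced by*

$$\langle r,(\beta^2-WW^*)^{-1}r\rangle\le V\qquad\text{and}\qquad \mathrm Ee^2\le\beta^2\,\mathrm Ey^2 .$$

#### 3.2.4 Known Absent Links: Core and Periphery

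Return to undirected networks. Suppose there are $k$ types, or groups, with fixed population shares $p_g>0$, and all members of a group receive the same allocation. Let $Z$ be a symmetric set of pairs of groups known to be unlinked, such as two peripheral groups. On these pairs $W=0$, and all three uncertainty sets impose $G_{ij}=0$. The lower bound in Property B is required only outside $Z$.

Let $\zeta=(1,y,e)^{\mathsf T}$, $\Gamma_g=\mathrm E[\mathbf 1_{\theta=g}\,\zeta\zeta^{\mathsf T}]$, and $\Gamma=\mathrm{diag}(\Gamma_1,\dots,\Gamma_k)$.

**Proposition 3** *In this setting, Theorem 1-(a) holds with (3)–(5) replaced by the existence of a symmetric matrix $\Sigma$, with $3\times3$ blocks $\Sigma_{gh}$, such that:*

*(i) $\alpha\Gamma\preceq\Sigma\preceq\beta\Gamma$;*

*(ii) $(\Sigma_{gh})_{11}=p_gp_hW(g,h)$ for all $g,h$, and $\Sigma_{gh}=0$ on $Z$;*

*(iii) for each $g$, the second column of $\sum_h\Sigma_{gh}$ equals the third column of $\Gamma_g$.*

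These are linear and semidefinite constraints on $(\nu,\Sigma)$, so Nature's problem is convex for every such architecture.

## 4 Comparative Statics

### 4.1 Robust and Naive Interventions

Consider Subsection 3.2.1 with $x^0=0$ and $z\ne0$. A naive DM plans against the mean network and chooses $x^N=(L^2+c)^{-1}Lz$. Let $z_m$ be the projection of $z$ on the eigenspace of $W$ with eigenvalue $m$. Then

$$x^*=\sum_m h^*(m)z_m,\qquad x^N=\sum_m h^N(m)z_m,$$

where the coefficients are positive and the sums run over $m$ with $z_m\ne0$.

**Proposition 4** *The difference $h^N(m)-h^*(m)$ has the sign of $k_{\eta^*}-c(1-m)$. Moreover:*

*(i) Retrenchment. If $c\le1/(2ab)$, the robust DM scales down every component.*

*(ii) Reallocation. If $c\ge1/(2b^2)$ and $z$ is not an eigenfunction of $W$, she scales down some component and scales up another.*

When intervention is cheap, the DM gets close to the target, and her concern is that hidden homophily will make her overshoot. When it is expensive, she falls short, and Nature works to reduce its effect. She then shifts toward the components that rely least on network amplification.

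### 4.2 The Leontief Inverse: Revisited

Let $W\equiv\frac12$, $\beta=-\alpha=\frac34$, $z\equiv1$, and $c=0$. The naive DM chooses $x^N=\frac12$ and expects no loss. Her worst-case loss is $45/49$, almost the loss of $1$ from doing nothing.

Theorem 2 gives $\eta^*=0$ and $x^*=0.3$, with worst-case loss $0.2$. Nature splits the population into two equal hidden communities. The kernel is $\frac32$ within one, $\frac12$ within the other, and zero between them, so actions are $1.2$ and $0.4$. This kernel is nonnegative, and against it the naive policy already loses $5/9$.

## 5 Conclusion

In a large, stable network with signed and noisy links, unknown dependence is equivalent to two hidden factors. This yields exact predictions for nonlinear games and an explicit robust policy for the Leontief inverse. It also shows that, in this regime, measuring individual links beyond their means has no limiting value.

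Two cases remain open. The first is $v_{ij}$ of order $1/n$, where variances can bind. (If $n\max v_{ij}\to0$, then $\mathrm E\|G-\mathrm EG\|^2\le\sum v_{ij}^2\to0$, and a DM who knows the variances can use the mean network.) The second is a DM who knows that all links are nonnegative. In both cases our inequalities remain valid, because their necessity uses only Property A, but we do not claim that they are sharp.

## A Extension of the Mean Network

Let $H$ be a closed subspace of a real Hilbert space $\mathcal H$, and let a bar denote projection onto $H$. Let $W$ be self-adjoint on $H$ with spectrum in $(\alpha,\beta)$. Operators on $H$ are extended by zero on $H^\perp$. Call a self-adjoint operator $T$ on $\mathcal H$ *admissible* if

$$\alpha\preceq T\preceq\beta\qquad\text{and}\qquad\langle h,Th'\rangle=\langle h,Wh'\rangle\ \text{ for all }h,h'\in H.$$

**Lemma A1** *Let $y,e\in\mathcal H$. An admissible $T$ with $Ty=e$ exists if and only if (3)–(5) hold, with expected products read as inner products. It can be chosen to vanish on the orthogonal complement of $H_0=H+\mathrm{span}\{y,e\}$.*

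**Proof.** *Necessity.* For $h\in H$,

$$0\le\langle y-h,(\beta-T)(y-h)\rangle=\langle y,\beta y-e\rangle-2\langle h,\beta\bar y-\bar e\rangle+\langle h,(\beta-W)h\rangle .$$

Minimizing over $h$ gives (3). The same argument for $T-\alpha$ gives (4), and $(\beta-T)(T-\alpha)\succeq0$ gives (5).

*Sufficiency.* Let $\rho=\beta-\alpha$ and set

$$Q_+=\frac{W-\alpha}{\rho},\quad Q_-=\frac{\beta-W}{\rho},\quad w_+=\frac{e-\alpha y}{\rho},\quad w_-=\frac{\beta y-e}{\rho}.$$

Then $Q_++Q_-=I$ on $H$ and $w_++w_-=y$. By (3)–(5), there are real numbers $t_\pm,t_0$ with

$$t_\pm^2=\langle y,w_\pm\rangle-\|Q_\pm^{-1/2}\bar w_\pm\|^2,\qquad t_0^2=\langle w_+,w_-\rangle .$$

In $\mathcal H\oplus\mathbb R$, let $\hat w_\pm=(w_\pm,\pm t_0)$. In $\mathcal K=(H\oplus\mathbb R)\oplus(H\oplus\mathbb R)$, let

$$\mathcal Jh=(Q_+^{1/2}h,0;\ Q_-^{1/2}h,0),\quad \xi_+=(Q_+^{-1/2}\bar w_+,t_+;\ 0,0),\quad \xi_-=(0,0;\ Q_-^{-1/2}\bar w_-,t_-).$$

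The two families have the same inner products:

$$\langle \mathcal Jh,\mathcal Jh'\rangle=\langle h,h'\rangle,\qquad \langle \mathcal Jh,\xi_\pm\rangle=\langle h,\hat w_\pm\rangle,$$

$$\|\xi_\pm\|^2=\langle y,w_\pm\rangle=\|\hat w_\pm\|^2,\qquad\langle\xi_+,\xi_-\rangle=0=\langle\hat w_+,\hat w_-\rangle .$$

Hence $\mathcal J$ extends to an isometry on the closed subspace $H+\mathrm{span}\{\hat w_+,\hat w_-\}$, with $\mathcal J\hat w_\pm=\xi_\pm$.

Let $P_+$ project $\mathcal K$ onto its first summand, and extend $Y=\mathcal J^*P_+\mathcal J$ by zero to $\mathcal H\oplus\mathbb R$. Then $0\preceq Y\preceq1$ and $\langle h,Yh'\rangle=\langle h,Q_+h'\rangle$. Since $(y,0)=\hat w_++\hat w_-$, we also have $Y(y,0)=\mathcal J^*\xi_+=\hat w_+$.

Let $P_0$ project onto $H_0$, and let $T$ be the restriction of $P_0(\alpha+\rho Y)P_0$ to $\mathcal H$. Because $\alpha<0<\beta$ and $\alpha+\rho Q_+=W$, this operator is admissible. Finally, $Ty=\alpha y+\rho w_+=e$. ■

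Let $\kappa=\max\{-\alpha,\beta\}<1$.

**Lemma A2** *Let $T$ act on $L^2$ of a probability space carrying $o$, with $\|T\|\le\kappa$. There is a unique equilibrium $y^T=\phi(o,e^T)$, $e^T=Ty^T$. It satisfies $\|y^T\|\le\sup_o|\phi(o,0)|/(1-\kappa)$, and for every $e\in L^2$,*

$$\|y^T-\phi(o,e)\|\le\|e^T-e\|\le\frac{\|T\phi(o,e)-e\|}{1-\kappa}.$$

**Proof.** The map $e\mapsto T\phi(o,e)$ is a contraction with modulus $\kappa$, which gives existence, uniqueness, and the displayed bounds. Also, $\|y^T\|\le\sup_o|\phi(o,0)|+\kappa\|y^T\|$. ■

## B Matching the Marginals

Let $\Omega=O\times[0,1]$ carry $\lambda\otimes\mathrm{Leb}$, and let the empirical distribution of the $o_i$ converge to $\lambda$. Draw independent uniform traits $\sigma_i$ and put $\omega_i=(o_i,\sigma_i)$. For a kernel $K$, let $K_n$ be the matrix with entries $K(\omega_i,\omega_j)/n$.

**Lemma A3** *Assume Properties A and B. Let $K=W+\Delta$ be continuous and symmetric with spectrum in $(\alpha,\beta)$, and suppose $\iint\Delta\,d\sigma\,d\sigma'=0$ for all $o,o'$. For large $n$ there is a network $G$, defined jointly with the traits, whose law belongs to $\Pi_n^{\rm law}$ and for which $\|G-K_n\|\to0$ in probability.*

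**Proof.** *Step 1: Tilting.* Define

$$\chi_{ij}(u)=\frac{\operatorname{sgn}u-\mathrm E\operatorname{sgn}U_{ij}}{\mathrm E|U_{ij}|}.$$

Then $\mathrm E\chi_{ij}(U_{ij})=0$, $\mathrm E[U_{ij}\chi_{ij}(U_{ij})]=1$, and $|\chi_{ij}|\le2/\mathrm E|U_{ij}|$. Given the traits, draw the links $G^0_{ij}$, $i<j$, independently, with density

$$1+\Delta(\omega_i,\omega_j)\,\chi_{ij}(U_{ij})/n$$

relative to $F_{ij}$. By Property B, these densities lie in $[0,2]$ for large $n$. The conditional mean of $G^0_{ij}$ is $(K_n)_{ij}$. Its unconditional law is exactly $F_{ij}$, because $\Delta$ averages to zero.

*Step 2: Concentration.* We use the matrix Bernstein inequality (Tropp, 2012, Theorems 1.4 and 1.6). If $X_k$ are independent centered $n\times n$ matrices with $\|X_k\|\le q$, and $s^2$ bounds the norms of $\sum\mathrm EX_kX_k^{\mathsf T}$ and $\sum\mathrm EX_k^{\mathsf T}X_k$, then

$$\Pr\Big(\Big\|\sum_k X_k\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{s^2+qt/3}\Big).$$

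Apply it conditionally on the traits, with $q=2q_n$ and $s^2=2\max_i\sum_jv_{ij}^2$. The diagonal of $K_n$ is $O(1/n)$. Property B thus gives $\Pr(\|G^0-K_n\|>t)=o(n^{-2})$ for each $t>0$.

By the Stone–Weierstrass theorem, $K$ is uniformly within $t$ of a kernel $\sum_{p,q}D_{pq}g_p(\omega)g_q(\omega')$, with finitely many continuous $g_p$ and $D$ symmetric. This replacement moves both $K$ and $K_n$ by at most $t$ in norm. Their nonzero eigenvalues become those of $B^{1/2}DB^{1/2}$ and $B_n^{1/2}DB_n^{1/2}$, where $B$ and $B_n$ are the population and empirical Gram matrices of the $g_p$. We have $\mathrm EB_n\to B$, and fixed deviations of $B_n$ have exponentially small probability by Hoeffding's inequality. Hence, for some fixed $t>0$, the event

$$\alpha+t\preceq G^0\preceq\beta-t$$

fails with probability $p=o(n^{-2})$.

*Step 3: Exact stability.* If $p=0$, take $G=G^0$. Otherwise let $\pi^g$ and $\pi^b$ be the laws of $G^0$ conditional on this event and on its complement, and let $\bar n=\binom n2$.

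Define $\pi^h$ as follows. Draw a network from $\pi^g$, and overwrite one uniformly chosen link with its value in an independent draw from $\pi^b$. This changes the network by at most $2q_n$ in norm, so $\pi^h$ respects Property A for large $n$. Set

$$\pi=(1-\bar np)\,\pi^g+\bar np\,\pi^h .$$

The marginal of each link is

$$\big(1-\bar np+(\bar n-1)p\big)\pi^g_{ij}+p\,\pi^b_{ij}=(1-p)\pi^g_{ij}+p\,\pi^b_{ij}=F_{ij}.$$

Thus $\pi\in\Pi_n^{\rm law}$. Both $\pi$ and the law of $G^0$ dominate $(1-\bar np)\pi^g$. We can therefore choose $G\sim\pi$ equal to $G^0$ with probability at least $1-\bar np\to1$. ■

## C Proofs

**Proof of Theorem 1.** Fix $\gamma>0$ with $\alpha+\gamma\preceq W\preceq\beta-\gamma$ and $\alpha+\gamma\le0\le\beta-\gamma$. We begin with part (b).

*Part (b).* Using conditional quantiles of $e$ given $o$, realize $\nu$ by functions $y,e\in L^2(\Omega)$. Lemma A1 gives an admissible $T$ with $Ty=e$ that vanishes on $H_0^\perp$. Take an orthonormal basis $(f_p)$ of $\mathrm{span}\{y-\bar y,\,e-\bar e\}$, padded with zeros if needed. Then $T$ has kernel (6), with $\psi_p=\overline{Tf_p}$ and $\delta_{pq}=\langle f_p,Tf_q\rangle$. By Lemma A2, second moments are also uniformly bounded on $\mathcal R(\lambda)$.

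*Part (a), necessity.* It suffices to treat $\pi\in\Pi_n^{\rm mean}$. Couple $o\sim\lambda$ with a uniform agent $\iota$ so that $\epsilon_n^2=\mathrm E\,d(o,o_\iota)^2\to0$, and draw $G\sim\pi$ independently. On square integrable functions of $(o,\iota,G)$, define

$$\tilde Gf=\sum_jG_{\iota j}f_j,\qquad f_j=\mathrm E[f\mid\iota=j,\,G].$$

We have $\langle g,\tilde Gf\rangle=\frac1n\mathrm E\sum_{i,j}g_iG_{ij}f_j$ and $\frac1n\mathrm E\sum_jf_j^2\le\|f\|^2$. So $\tilde G$ is self-adjoint, and $\alpha\preceq\tilde G\preceq\beta$.

Let $(o',\iota')$ be an independent copy of $(o,\iota)$. For $h,h'\in H$,

$$\langle h,\tilde Gh'\rangle=\mathrm E\big[\mathbf 1_{\iota\ne\iota'}W(\theta_\iota,\theta_{\iota'})\,h(o)\,h'(o')\big].$$

Let $\tilde W$ be the operator on $H$ defined by this form. By the Cauchy–Schwarz inequality and the continuity of $W$,

$$\|\tilde W-W\|\le\epsilon_n':=\big\|\mathbf 1_{\iota\ne\iota'}W(\theta_\iota,\theta_{\iota'})-W(\theta,\theta')\big\|\to0 .$$

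For large $n$, put $t=\epsilon_n'/\gamma\le1$ and

$$T=(1-t)(\tilde G+W-\tilde W)+tW.$$

Then $T\preceq\beta+\epsilon_n'-t\gamma=\beta$, and similarly $T\succeq\alpha$, so $T$ is admissible. Moreover, $\|T-\tilde G\|\le\epsilon_n'+2t$.

Let $y=y_\iota$ and $e=e_\iota$ come from the finite equilibrium. Then $\tilde Gy=e$ and $\|y-\phi(o,e)\|\le C\epsilon_n$. It follows that

$$\|T\phi(o,e)-e\|\le C\epsilon_n+\|T-\tilde G\|\,\|y\|\to0,$$

uniformly in $\pi$. By Lemma A2, $\nu_n^\pi$ is within $o(1)$ of the law of $(o,y^T,e^T)$. By Lemma A1, that law belongs to $\mathcal R(\lambda)$. This argument does not use Property B.

*Part (a), attainability.* It suffices to treat $\Pi_n^{\rm law}$. Take $y,e,T$ from part (b), and fix $\epsilon\in(0,1)$.

The kernel $T-W$ is square integrable and averages to zero over $(\sigma,\sigma')$. Approximate it within $\epsilon\gamma/2$ in $L^2$ by a continuous symmetric kernel, and subtract that kernel's average over $(\sigma,\sigma')$. The subtraction is an orthogonal projection that fixes $T-W$, so it does not increase the error. Call the result $\Delta$.

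The kernel $K=W+(1-\epsilon)\Delta$ has spectrum in $[\alpha+\epsilon\gamma/2,\ \beta-\epsilon\gamma/2]$, and $\|K-T\|\le3\epsilon$. Choose a continuous $e'$ with $\|e'-e\|\le\epsilon$, and let $y'=\phi(o,e')$. Then

$$\|Ky'-e'\|\le(2+3\|y\|)\,\epsilon .$$

Take $G$ from Lemma A3, and let $\mathbf y',\mathbf e'\in\mathbb R^n$ be the values of $y',e'$ at the $\omega_i$. The empirical measure of the $\omega_i$ converges weakly in probability to $\lambda\otimes\mathrm{Leb}$. The quantity $\|K_n\mathbf y'-\mathbf e'\|^2$ is the integral of a continuous function against the threefold product of that measure, so it tends to $\|Ky'-e'\|^2$ in probability. By Lemma A3 and bounded convergence, $\mathrm E\|G\mathbf y'-\mathbf e'\|^2$ has the same limit.

By Lemma A2, the equilibrium of $G$ is within $O(\epsilon)+o(1)$ of $(\mathbf y',\mathbf e')$ in root mean square. The law of $(o_\iota,\mathbf y'_\iota,\mathbf e'_\iota)$ converges in $d_2$ to that of $(o,y',e')$, which is within $2\epsilon$ of $\nu$. Letting $\epsilon\to0$ slowly with $n$ completes part (a).

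*Part (c).* The map $\nu\mapsto\int\ell\,d\nu$ is $d_2$-Lipschitz on sets with bounded second moments. By part (a), the worst-case loss of $x^n$ converges to $\sup_{\mathcal R(\lambda)}\int\ell\,d\nu$. The same holds along subsequences.

Every $\lambda'$ with type marginal $\mu$ is the limit of some sequence of interventions. To see this, couple a uniform $\iota$ with $(\theta,x)\sim\lambda'$ so that $\mathrm E\,d(\theta_\iota,\theta)^2\to0$. Draw the $x_i$ independently from the law of $x$ given $\iota=i$. By Hoeffding's inequality and the Borel–Cantelli lemma, the empirical distributions converge to $\lambda'$ almost surely. Hence the upper limit of the values (2) is at most the objective in (7) at every $\lambda'$.

Conversely, take near-minimizers of (2) along a subsequence that attains the lower limit. Since $O$ is compact, their empirical distributions have a limit point. The objective in (7) at that point equals the lower limit. This proves convergence, attainment, and the last claim. ■

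**Proof of Theorem 2.** Steps 1 and 2 apply to any $x\in H$.

*Step 1: Attainable bias and mean squared error.* Let $s=\bar y-Lx$ and $\tau=\mathrm E(y-Lx)^2$. We claim that the attainable pairs $(s,\tau)$ are exactly those with $\tau_-(s)\le\tau\le\tau_+(s)$, where

$$\tau_-(s)=\frac{\langle s,x\rangle}{a}+a\langle s,(W-\alpha)^{-1}s\rangle,\qquad \tau_+(s)=\frac{\langle s,x\rangle}{b}-b\langle s,(\beta-W)^{-1}s\rangle. \tag{C.1}$$

Write $Q=I-W$, so that $\beta-W=Q-b$ and $W-\alpha=a-Q$. Since $e=y-x$,

$$r=Qs,\qquad V=\tau-\|s\|^2,\qquad A=V-\langle s,x\rangle-\langle s,Qs\rangle. \tag{C.2}$$

Substitute these into (8), and use

$$Q^2(Q-b)^{-1}-Q=b+b^2(Q-b)^{-1},\qquad Q^2(a-Q)^{-1}+Q=-a+a^2(a-Q)^{-1}.$$

The result is that (8) is equivalent to $\tau_-(s)\le\tau\le\tau_+(s)$.

Conversely, given such a pair, define $r,V,A$ by (C.2). Then (8) holds, so $V\ge0$. If $V=0$, then $s=0$ and $\tau=0$, and the kernel $W$ attains the pair. If $V>0$, let $f=\pm1$ according to whether $\sigma>\frac12$, and put

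$$K(\omega,\omega')=W(\theta,\theta')+\frac{r(o)f(\omega')+f(\omega)r(o')}{\sqrt V}+\frac AV f(\omega)f(\omega'),\qquad y=Lx+s+\sqrt V f .$$

The two inequalities in (8) are the Schur complement conditions for $\alpha\preceq K\preceq\beta$. Moreover,

$$Ky=W\bar y+r+\frac{\langle r,\bar y\rangle+A}{\sqrt V}\,f=\bar y-x+\sqrt Vf=y-x .$$

Thus $y$ is the equilibrium of an admissible operator, and the claim follows from Lemma A1.

*Step 2: Parts (a) and (b).* We have

$$\mathrm E(y-z)^2=\|Lx-z\|^2+2\langle s,Lx-z\rangle+\tau,$$

and, by (C.1),

$$\tau_+(s)-\tau_-(s)=\frac{a-b}{ab}\big(\langle s,x\rangle-\langle s,S^{-1}s\rangle\big). \tag{C.3}$$

The feasible $s$ therefore form a closed bounded ellipsoid. For $x\ne0$, a small positive multiple of $x$ is strictly feasible.

To maximize the loss, Nature sets $\tau=\tau_+(s)$ and maximizes a continuous concave function on this weakly compact set. The maximum is attained, and Slater's condition gives Lagrange duality with an attained multiplier $\eta\ge0$. Apart from $\|Lx-z\|^2$, the Lagrangian is

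$$2\langle s,Lx-z\rangle+(1+\eta)\tau_+(s)-\eta\,\tau_-(s)=2\langle s,(L+k_\eta)x-z\rangle-\langle s,R_\eta^{-1}s\rangle .$$

Its maximizer is

$$s=R_\eta\big((L+k_\eta)x-z\big), \tag{C.4}$$

which yields $\mathcal L_\eta(x)$.

To minimize the loss, set $\tau=\tau_-(s)$. A multiplier $\eta'\ge0$ gives the same Lagrangian with $\eta=-1-\eta'$. It is now convex in $s$, and (C.4) minimizes it. This proves (a). The kernel in Step 1 proves (b).

*Step 3: Part (c).* For $x\in L^2(\mu)$ and $T$ admissible on $L^2(\Theta\times[0,1])$, let

$$J^T(x)=\|(I-T)^{-1}x-z\|^2+c\|x-x^0\|^2,\qquad J=\sup_TJ^T .$$

Since $1/a\preceq(I-T)^{-1}\preceq1/b$, the function $J$ is continuous and strongly convex. It has a unique minimizer $x^*$. This is nonzero, because $J(\epsilon z)\le J(0)-2\epsilon\|z\|^2/a+O(\epsilon^2)$ for $\epsilon>0$.

By Step 2, $J\le J_\eta$ for every $\eta\ge0$, and $J(x^*)=J_{\eta^*}(x^*)$ for some $\eta^*$. So $(x^*,\eta^*)$ minimizes $J_\eta(x)$ jointly, and $x^*=x_{\eta^*}$. Any other minimizing $\eta$ has $J(x_\eta)\le J(x^*)$, and hence $x_\eta=x^*$.

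For a general $\lambda$ with $x\neq0$, the worst-case loss equals $J_\eta(x)$ for some $\eta\ge0$. Since $W$ maps $L^2(\lambda)$ into $L^2(\mu)$, the minimizer of $J_\eta$ over $L^2(\lambda)$ is still $x_\eta$. The loss is therefore at least $J(x^*)$, with equality only if $x=x^*(\theta)$. For $x=0$, it is $J(0)>J(x^*)$.

Each operator in (10) is a rational function $p(W)$ with no pole in $(\alpha,\beta)$, and so has the form $p(0)+W\tilde p(W)$. Since $W$ maps $L^2$ into continuous functions, $x^*$ is continuous.

Finally, let $T$ be a worst-case kernel at $x^*$. The quadratics $J^T\le J_{\eta^*}$ agree at $x^*$, so their gradients agree there and both vanish. Hence $x^*$ minimizes $J^T$. ■

**Proof of Proposition 1.** We have $\mathrm E[wy]=\langle w,Lx+s\rangle$. By (C.3), the attainable $s$ are those with

$$\big\langle s-\tfrac12Sx,\ S^{-1}(s-\tfrac12Sx)\big\rangle\le\tfrac14\langle x,Sx\rangle .$$

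Part (i) follows from the Cauchy–Schwarz inequality and its equality case.

For (ii), Theorem 2-(a) with $z=0$ gives

$$\min\mathrm Ey^2=\|Lx\|^2+\max_{\eta\le-1}\big\langle(L+k_\eta)x,\ R_\eta(L+k_\eta)x\big\rangle .$$

Here $R_\eta$ is negative definite. The last term is therefore nonpositive, and it is zero exactly when $Lx=-k_\eta x$ for some $\eta\le-1$. On this range $-k_\eta$ takes every positive value, and $L$ is positive definite. So the condition holds exactly when $x$ is an eigenfunction. ■

**Proof of Proposition 2.** Apply Lemma A1 on $\mathcal H\oplus\mathcal H$, with subspace $H\oplus H$, $\alpha=-\beta$, and

$$\hat W=\begin{pmatrix}0&W\\W^*&0\end{pmatrix},\qquad\hat y=(0,y),\qquad\hat e=(e,0).$$

Suppose $\|T\|\le\beta$, $Ty=e$, and $T$ agrees with $W$ as a bilinear form on $H$. Then the analogous block operator $\hat T$ is admissible and maps $\hat y$ to $\hat e$. Conversely, the upper right block $T$ of the operator given by Lemma A1 has these three properties, and $T-W$ has finite rank.

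Here $\hat r=(r,0)$, $\hat V=V$, and $\hat A=0$. The upper left block of $(\beta\pm\hat W)^{-1}$ is $\beta(\beta^2-WW^*)^{-1}$. Thus (8) becomes the first stated inequality, and (5) becomes the second.

The proofs of Lemma A3 and Theorem 1 now apply with norm bounds in place of eigenvalue bounds, kernels that need not be symmetric, and $\bar n=n(n-1)$ ordered links. In Step 2 of Lemma A3, the norms of the finite-rank approximations are $\|B^{1/2}DB^{1/2}\|$ and $\|B_n^{1/2}DB_n^{1/2}\|$. ■

**Proof of Proposition 3.** Let $\Phi:\mathbb R^{3k}\to\mathcal H$ have as its columns the functions $\mathbf 1_{\theta=g}$, $\mathbf 1_{\theta=g}\,y$, and $\mathbf 1_{\theta=g}\,e$. Then $\Gamma=\Phi^*\Phi$. If $T$ is admissible, vanishes on the blocks in $Z$, and maps $y$ to $e$, then $\Sigma=\Phi^*T\Phi$ satisfies (i)–(iii).

Conversely, given $\Sigma$, put $T=\Phi\Gamma^+\Sigma\Gamma^+\Phi^*$, where $\Gamma^+$ is the pseudoinverse. Condition (i) implies $\alpha\preceq T\preceq\beta$. It also implies $\ker\Gamma\subset\ker\Sigma$, so $\Phi^*T\Phi=\Sigma$. By (ii), $T$ is admissible, and it vanishes on $Z$ because $\Gamma^+$ is block diagonal. By (iii), $\Phi^*(Ty-e)=0$. Since $Ty-e$ lies in the range of $\Phi$, we get $Ty=e$.

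This equivalence replaces Lemma A1 in the proof of Theorem 1-(a). For necessity, take $o=o_\iota$, so that $\tilde G$, $\tilde W$, and $W$ all vanish on $Z$. For attainability, choose the continuous approximation to be zero on $Z$, and leave those links at zero in Lemma A3. ■

**Proof of Proposition 4.** Write $k=k_{\eta^*}$ and $l=1/(1-m)$. By (10), $h^*(m)$ is a weighted average, with positive weights, of $h^N(m)=l/(l^2+c)$ and $1/(l+k)$. Hence $h^N-h^*$ and $h^*-1/(l+k)$ both have the sign of $kl-c$. This proves the first claim. Part (i) follows from $k\ge1/(2b)$ and $1-m<a$.

For (ii), the worst-case bias (C.4) is $s=\sum_ms(m)z_m$, where $s(m)$ also has the sign of $kl-c$. At most one eigenvalue satisfies $kl=c$, so $s\ne0$. By (C.3), $\langle s,x^*\rangle>0$. Therefore some $s(m)$ is positive, and that component is scaled down.

Suppose no component is scaled up. Then $s(m)\ge0$ and $h^*(m)\le h^N(m)$ for all $m$. Because $s$ is at least as good for Nature as $0$,

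$$0\le2\langle s,Lx^*-z\rangle+\tau_+(s)\le\sum_ms(m)\Big[\Big(2l+\frac1b\Big)h^N(m)-2\Big]\|z_m\|^2=\sum_ms(m)\,\frac{l/b-2c}{l^2+c}\,\|z_m\|^2 .$$

Since $l<1/b$ and $c\ge1/(2b^2)$, the right side is strictly negative, a contradiction. ■
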